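\documentclass[aps,pre,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\vec}{\mathbf}
\newcommand{\nul}{\varnothing}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\bsig}{\boldsymbol\sigma}

\begin{document}

\title{Parallel decoding error as a Taylor remainder: a short solution of masked diffusion for Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A masked diffusion model gains speed by drawing several tokens at once and ignoring their mutual dependence. Baule recently solved this process for a stationary Markov chain on a finite vocabulary, with an ideal denoiser and independently selected sites. We give a short, self-contained proof of that solution, based on one polynomial: the mean total correlation of the revealed tokens. (i) For any data, the path error, or entropy production, is a sum of Taylor remainders of this polynomial. (ii) For Markov data, counting neighbouring revealed sites gives the polynomial, and hence the error at any length and for any schedule, as a sum over lags. (iii) The gap statistics and the perplexity follow from a recursion with one product kernel. (iv) For irreducible aperiodic chains, the thermodynamic metric is half the limiting second derivative of the polynomial per token. If the metric is positive, its geodesic is asymptotically optimal among all schedules. The calculation of the error and the metric uses no gap labels or conditional pair distributions, and makes no approximation of screening or edge effects.
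\end{abstract}

\maketitle

Masked diffusion models~\cite{Austin2021,Sahoo2024,Shi2024} write a text of $L$ tokens by filling in an initially blank sequence. In each of $N$ steps some of the blank sites are selected, and each of them receives a token drawn from its conditional distribution given the text already visible. Because these draws are independent, correlations within a step are lost. The loss is measured by a relative entropy $B$ between generation histories, the \emph{path error}, which depends on the data and on the schedule of revealed fractions.

Baule~\cite{Baule2026} solved this problem for Markov data by treating it as random sequential adsorption (RSA)~\cite{Evans1993}. The solution consists of an exact formula for $B$, a master equation for the gaps between revealed tokens that determines the perplexity, and an explicit metric $G$ whose geodesic is the best schedule at large $N$. In his derivation the error of a step is split into conditional mutual informations of co-revealed pairs, and these are averaged over gaps labelled by their boundary tokens. The metric appears after screening and edge gaps are neglected. Two further calculations remove the labels and integrate $G$, and each ends in a cancellation.

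For general data, Lavenant and Zanella~\cite{LZ2025} and Chen, Cong and Li~\cite{CCL2025} showed that the error with prescribed block sizes is the error of a Riemann sum for an information profile. Wainwright~\cite{Wainwright2026} and Secchi and Zanella~\cite{SZ2026} obtained integral representations for independently selected sites. Wainwright identifies the density in this integral with the curvature of the information in the partly revealed sequence. Secchi and Zanella build it from conditional pair informations and Bernstein polynomials, starting from the result for prescribed block sizes. They also prove the joint limit $N,L\to\infty$ (their Theorem~2) and find the limiting density of a stationary Markov chain (their Proposition~6).\footnote{We have not examined the proof of that proposition, and claim no priority for the limiting metric.} In a separate literature, the information rate of a Markov chain sent through an erasure channel was expressed as a series by Verd\'u and Weissman~\cite{VW2008} and by Li and Han~\cite[Corollary~2.5]{LiHan2016}.

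In this paper we prove Baule's solution by joining these two lines of work at finite $L$. The idea is to use the Markov property \emph{before} taking any differences. A conditional pair information is a second difference of the total correlation of the revealed set, and for a chain it involves four tokens and three distances. The total correlation itself is a sum of terms with two tokens and one distance, and its mean $\Phi$ can be written down at once. Two short identities, Eqs.~\eqref{eq:taylor} and~\eqref{eq:Phi}, then give $B$ for every stationary chain, length and schedule. For irreducible aperiodic chains, Taylor's theorem gives the metric, and the values of a derivative at $0$ and $1$ give its integral. Both identities have close precedents in the work above, and both are proved here. Our contribution is the resulting short route, with its formula~\eqref{eq:Bexact} at finite length. For the master equation we keep Baule's reasoning, merge its cases into one, and show that the first-token term in the perplexity vanishes. The Appendix, which the main argument does not use, converts our formulas into those of Ref.~\cite{Baule2026}.

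\section{Entropy production as a Taylor remainder}\label{sec:ep}

Let $\vec X=(X_1,\dots,X_L)$ have an arbitrary law $p_{\rm data}$ on sequences over a finite vocabulary, and let $\vec X_S$ be its restriction to a set $S$ of sites. A schedule is a sequence $0=p_0<p_1<\dots<p_N=1$, with increments $\Delta p_n=p_{n+1}-p_n$. Site $i$ is revealed in step $\sigma_i$, where the $\sigma_i$ are independent and $\P(\sigma_i=n)=\Delta p_n$ for $0\le n<N$. We put
\begin{equation}
S_n=\{i:\sigma_i<n\},\qquad U_n=\{i:\sigma_i=n\}.
\end{equation}
Thus $S_n$ contains each site independently with probability $p_n$. A site outside $S_n$ joins $U_n$ with probability $q_n=\Delta p_n/(1-p_n)$.

With $w(\bsig)=\prod_i\Delta p_{\sigma_i}$, we compare two laws on histories,
\begin{align}
P(\vec x,\bsig)&=w(\bsig)\,p_{\rm data}(\vec x),\label{eq:P}\\
Q(\vec x,\bsig)&=w(\bsig)\prod_{i=1}^Lp_{\rm data}(x_i|\vec x_{S_{\sigma_i}}).\label{eq:Q}
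\end{align}
The law $P$ describes the masking of a data sequence in the order $U_{N-1},\dots,U_0$. Read backwards, it describes the \emph{exact sampler}. The law $Q$ describes the \emph{parallel sampler} with an ideal denoiser, i.e., with the true single-site conditionals. Writing $\langle\cdot\rangle$ for the average under $P$, the path error is
\begin{equation}
B=\Big\langle\ln\frac PQ\Big\rangle
=\sum_{n=0}^{N-1}\left\langle\ln\frac{p_{\rm data}(\vec X_{U_n}|\vec X_{S_n})}{\prod_{i\in U_n}p_{\rm data}(X_i|\vec X_{S_n})}\right\rangle .
\label{eq:B}
\end{equation}
The first expression compares the path law of masking with that of the process meant to undo it, which is the definition of entropy production used in Refs.~\cite{KPB2007,Baule2026}. The second follows from the chain rule.

\paragraph*{The potential.}
Let $H$ denote Shannon entropy. The total correlation~\cite{Watanabe1960} of a set of sites is
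\begin{equation}
C(S)=\sum_{i\in S}H(X_i)-H(\vec X_S).
\label{eq:C}
\end{equation}
Its mean over a random set of density $p$ is the polynomial
\begin{equation}
\Phi(p)=\sum_Sp^{|S|}(1-p)^{L-|S|}\,C(S),
\label{eq:Phidef}
\end{equation}
which we call the \emph{potential}. In particular $\Phi(0)=0$ and $\Phi(1)=C(\{1,\dots,L\})$.

For a fixed set $S$ and a site $i\notin S$, Eq.~\eqref{eq:C} gives
\begin{equation}
\left\langle\ln\frac{p_{\rm data}(X_i|\vec X_S)}{p_{\rm data}(X_i)}\right\rangle=C(S\cup\{i\})-C(S).
\end{equation}
Divide both $P$ and $Q$ by $w(\bsig)\prod_ip_{\rm data}(x_i)$, take logarithms and average. Since $\vec X$ and $\bsig$ are independent under $P$,
\begin{equation}
B=\Phi(1)-\sum_{i=1}^L\big\langle C(S_{\sigma_i}\cup\{i\})-C(S_{\sigma_i})\big\rangle .
\label{eq:gain}
\end{equation}

To evaluate the sum, give each site its own probability in Eq.~\eqref{eq:Phidef}. The mean of $C$ is affine in the probability of site $i$. Its slope is the mean of $C(S\cup\{i\})-C(S)$ over a random set $S$ of the other sites. When all probabilities equal $p$, these $L$ slopes add up to $\Phi'(p)$, which is the Margulis--Russo formula~\cite{Russo1981}. Now $\sigma_i=n$ has probability $\Delta p_n$, and on this event $S_{\sigma_i}$ contains each other site independently with probability $p_n$. The sum in Eq.~\eqref{eq:gain} is therefore $\sum_n\Delta p_n\Phi'(p_n)$, and
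\begin{align}
B&=\Phi(1)-\sum_{n=0}^{N-1}\Delta p_n\,\Phi'(p_n)\nonumber\\
&=\sum_{n=0}^{N-1}\big[\Phi(p_{n+1})-\Phi(p_n)-\Delta p_n\Phi'(p_n)\big].
\label{eq:taylor}
\end{align}
For any data, then, the path error is the total error made by following the tangent of $\Phi$ during each step. This is the integrated form of the representations in Refs.~\cite{Wainwright2026,SZ2026}.

\section{Markov data and the exact path error}\label{sec:markov}

From here on the data form a stationary Markov chain with transition matrix $T$ and one-site law $\pi$. Tokens with $\pi_v=0$ never occur and are discarded. The mutual information at lag $m$ is
\begin{equation}
I(m)=\sum_{u,v}\pi_u(T^m)_{uv}\ln\frac{(T^m)_{uv}}{\pi_v}.
\label{eq:I}
\end{equation}
The one property of the chain that we need is its marginal on a set $S=\{s_1<\dots<s_k\}$,
\begin{equation}
p_{\rm data}(\vec x_S)=\pi_{x_{s_1}}\prod_{t=1}^{k-1}(T^{s_{t+1}-s_t})_{x_{s_t}x_{s_{t+1}}}.
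\label{eq:sub}
\end{equation}
Dividing by $\prod_t\pi_{x_{s_t}}$ and averaging the logarithm gives the Chow--Liu expression~\cite{ChowLiu1968}
\begin{equation}
C(S)=\sum_{t=1}^{k-1}I(s_{t+1}-s_t).
\label{eq:CL}
\end{equation}
There are $L-m$ pairs of sites at distance $m$. Such a pair is consecutive in a random set of density $p$ if both sites are present and the $m-1$ sites between them are absent. This has probability
\begin{equation}
\omega_m(p)=p^2(1-p)^{m-1},
\end{equation}
so that
\begin{equation}
\Phi(p)=\sum_{m=1}^{L-1}(L-m)\,I(m)\,\omega_m(p).
\label{eq:Phi}
\end{equation}
Inserting this in Eq.~\eqref{eq:taylor} completes the calculation:
\begin{align}
B={}&(L-1)I(1)\nonumber\\
&-\sum_{m=1}^{L-1}(L-m)\,I(m)\sum_{n=0}^{N-1}\Delta p_n\,\omega_m'(p_n).
\label{eq:Bexact}
\end{align}
Equation~\eqref{eq:Bexact} holds for every $L$, every $N$ and every schedule, and includes all screening and edge effects. Once the $I(m)$ are known, it takes $O(NL)$ operations to evaluate.

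\section{Gap statistics and output quality}\label{sec:gaps}

\subsection{Master equation}

Boundary tokens are needed only for the statistics of the output. Add two permanently revealed sites $0$ and $L+1$ that carry a symbol $\nul$. Two consecutive revealed sites with symbols $a,c$ and $\ell\ge0$ masked sites between them form a gap of type $g=(a,\ell,c)$. Number its positions $0,\dots,\ell+1$, including the two ends. Dividing Eq.~\eqref{eq:sub} for $S\cup\{i\}$ by the same equation for $S$ shows that the denoiser at a masked position $k$ depends on the gap alone:
\begin{equation}
m^g_k(v)=\frac{(T^k)_{av}(T^{\ell+1-k})_{vc}}{(T^{\ell+1})_{ac}}.
\label{eq:m}
\end{equation}
Here $(T^j)_{\nul v}=\pi_v$, $(T^j)_{v\nul}=(T^j)_{\nul\nul}=1$ and $m^g_k(\nul)=0$.\footnote{If $T$ has zero entries, the parallel sampler may reach states of zero data probability, where the ideal denoiser is undefined. We continue to use Eq.~\eqref{eq:m} there, and set $m_k^g=\pi$ in any gap whose denominator vanishes. This convention does not affect $B$.}

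Given the state before step $n$, position $k$ of a gap $g=(a',\ell',c')$ shows the symbol $v$ after the step with probability
\begin{equation}
K^g_k(v)=\begin{cases}\delta_{va'},&k=0,\\ q_n\,m^g_k(v),&1\le k\le\ell',\\ \delta_{vc'},&k=\ell'+1.\end{cases}
\end{equation}
The parallel sampler updates all positions independently. A gap $(a,\ell,c)$ therefore appears with its left end at $k$ with probability $K_k^g(a)(1-q_n)^\ell K^g_{k+\ell+1}(c)$. Every gap after the step lies in exactly one gap before it. The expected numbers $\mathcal N_n$ of gaps after $n$ steps thus obey
\begin{align}
\mathcal N_{n+1}(a,\ell,c)={}&(1-q_n)^\ell\sum_{g=(a',\ell',c')}\mathcal N_n(g)\nonumber\\
&\times\sum_{k=0}^{\ell'-\ell}K^g_k(a)\,K^g_{k+\ell+1}(c),
\label{eq:master}
\end{align}
starting from the single gap $(\nul,L,\nul)$. This is the RSA master equation. Sorting its terms according to whether $k=0$ and whether $k=\ell'-\ell$ gives the four terms of Eq.~(20) in Ref.~\cite{Baule2026}.

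The exact sampler selects sites in the same way but draws their tokens jointly. This changes only the terms with two new ends, in which, by Eq.~\eqref{eq:sub}, $m^g_k(a)m^g_{k+\ell+1}(c)$ is replaced by
\begin{equation}
\frac{(T^k)_{a'a}(T^{\ell+1})_{ac}(T^{\ell'-\ell-k})_{cc'}}{(T^{\ell'+1})_{a'c'}}.
\end{equation}
Its gap counts can be read off without iterating, because under $P$ the tokens are independent of $S_n$. For tokens $a,c$ and $0\le\ell<L$,
\begin{align}
\mathcal N^P_n(a,\ell,c)&=(L-\ell-1)\,\omega_{\ell+1}(p_n)\,\pi_a(T^{\ell+1})_{ac},\nonumber\\
\mathcal N^P_n(\nul,\ell,c)&=\mathcal N^P_n(c,\ell,\nul)=p_n(1-p_n)^\ell\pi_c,
\label{eq:NP}
\end{align}
and $\mathcal N^P_n(\nul,L,\nul)=(1-p_n)^L$.

\subsection{Generative perplexity}

The generative perplexity is $e^{\CE_Q/L}$, where $\CE_Q=-\langle\ln p_{\rm data}(\vec X)\rangle_Q$ is an average over the output of the parallel sampler. Since
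\begin{equation}
\ln p_{\rm data}(\vec x)=\ln\pi_{x_1}+\sum_{i=1}^{L-1}\ln T_{x_ix_{i+1}},
\end{equation}
it depends only on the law of $X_1$ and on the expected numbers $\mathcal N_N(b,0,d)$ of adjacent pairs $(b,d)$.

The law of $X_1$ under $Q$ is exactly $\pi$. To see this, fix $\bsig$ and follow the leftmost revealed token. When it first exists, it has been drawn from $\pi$. Whenever the leftmost revealed site moves $j$ places to the left, the old token $c$ is succeeded by $v$ with probability $\pi_v(T^j)_{vc}/\pi_c$, by Eq.~\eqref{eq:m}. Averaging $c$ over $\pi$ returns $\pi_v$, and after the last step the leftmost revealed site is $1$. The excess cross-entropy $\Delta\CE=\CE_Q-H(\vec X)$ is therefore
\begin{equation}
\Delta\CE=\sum_{b,d}\big[(L-1)\pi_bT_{bd}-\mathcal N_N(b,0,d)\big]\ln T_{bd},
\label{eq:CE}
\end{equation}
with $0\ln0=0$. It is infinite if a forbidden pair occurs with positive probability. This is Eq.~(26) of Ref.~\cite{Baule2026}, whose additional first-token term is thus identically zero.

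\section{The metric and its geodesics}\label{sec:geo}

\subsection{Many steps}

Assume now that $T$ is irreducible and aperiodic, so that $(T^m)_{uv}\to\pi_v$ exponentially fast. The inequality $\ln z\le z-1$ gives
\begin{equation}
0\le I(m)\le\sum_{u,v}\frac{\pi_u}{\pi_v}\big[(T^m)_{uv}-\pi_v\big]^2,
\end{equation}
so $I(m)$ also decays exponentially. On $[0,1]$, the polynomial $\omega_m$ is a product of $m+1$ linear factors with modulus at most one and slope $\pm1$. Its $j$th derivative is therefore at most $(m+1)^j$ in modulus. Consequently the potential per token,
\begin{equation}
\Psi(p)=\lim_{L\to\infty}\frac{\Phi(p)}L=\sum_{m\ge1}I(m)\,\omega_m(p),
\label{eq:Psi}
\end{equation}
is smooth on $[0,1]$. The coefficients of $I(m)\omega_m$ in $\Psi$ and $\Phi/L$ differ by at most $m/L$, so each derivative of $\Psi-\Phi/L$ is uniformly $O(1/L)$. The function $pH(X_1)-\Psi(p)$ is the erasure-channel information rate of Ref.~\cite{LiHan2016}.

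The thermodynamic metric is $G=\Psi''/2$, that is,
\begin{equation}
G(p)=\frac12\frac{d^2}{dp^2}\sum_{m\ge1}I(m)\,p^2(1-p)^{m-1}.
\label{eq:G}
\end{equation}
Indeed, by Taylor's theorem the $n$th term of Eq.~\eqref{eq:taylor} equals $\frac12\Delta p_n^2\Phi''(\theta_n)$ for some $\theta_n\in[p_n,p_{n+1}]$. Hence
\begin{equation}
\frac BL=\sum_{n=0}^{N-1}\Delta p_n^2\,\big[G(p_n)+O(\Delta p_n+L^{-1})\big],
\label{eq:Bgeo}
\end{equation}
with a constant that depends only on $T$. The estimate holds for every schedule and includes the first step, where $p_0=0$.

Let $p_n=p(n/N)$, where the protocol $p(\tau)$ is strictly increasing and continuously differentiable, with $p(0)=0$ and $p(1)=1$. Then $N\Delta p_n=\dot p(n/N)+o(1)$ uniformly in $n$, and Eq.~\eqref{eq:Bgeo} becomes a Riemann sum. As $N,L\to\infty$, at any relative rate,
\begin{equation}
\frac{NB}{L}\longrightarrow\int_0^1\dot p(\tau)^2\,G(p(\tau))\,d\tau .
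\label{eq:Bcont}
\end{equation}

For the uniform schedule $p(\tau)=\tau$ this limit is
\begin{equation}
U=\frac{\Psi'(1)-\Psi'(0)}2=I(1)-\frac12I(2).
\label{eq:U}
\end{equation}
Here $\omega_1'(1)=2$ and $\omega_2'(1)=-1$, while $\omega_m$ has a double zero at $0$ for every $m$ and a multiple zero at $1$ for $m\ge3$. These zeros explain why all longer lags cancel in Ref.~\cite{Baule2026}.

\subsection{Optimal schedule}

Suppose in addition, as in Ref.~\cite{Baule2026}, that $G>0$ on $[0,1]$. The Appendix shows that this holds whenever $T$ has positive entries and its rows are not all equal. The remaining step is the usual argument for thermodynamic length~\cite{SalamonBerry1983,LZ2025}. Define
\begin{equation}
F(p)=\int_0^p\sqrt{G(p')}\,dp',\qquad\Lambda=F(1).
\end{equation}
The integral in Eq.~\eqref{eq:Bcont} is the mean square of $dF(p(\tau))/d\tau$, whose mean is $\Lambda$. It is therefore at least $\Lambda^2$, with equality exactly for the geodesic
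\begin{equation}
p^*(\tau)=F^{-1}(\Lambda\tau),
\label{eq:geodesic}
\end{equation}
which is an admissible protocol because $F'$ is continuous and positive.

Schedules that do not come from a fixed protocol cannot do better at this order. Consider any sequence of schedules with $N,L\to\infty$ along which $NB/L$ is bounded. For large $L$, the function $\Phi''/(2L)$ is bounded below by a positive constant. The Taylor form of $B$ then forces $\max_n\Delta p_n\to0$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\frac{NB}L\ge\left(\sum_{n=0}^{N-1}\Delta p_n\sqrt{\frac{\Phi''(\theta_n)}{2L}}\right)^{2}\longrightarrow\Lambda^2 .
\end{equation}
The infimum of $B/L$ over all $N$-step schedules is thus $[\Lambda^2+o(1)]/N$, and Eq.~\eqref{eq:geodesic} attains it to leading order. This completes the proof of the solution.

\section{Examples}\label{sec:examples}

We illustrate the formulas with the symmetric binary chain with correlation length $\xi\in(0,\infty)$. Its tokens are $\pm1$, and $(T^m)_{uv}=\frac12(1+uv\,e^{-m/\xi})$. Expanding the logarithm in Eq.~\eqref{eq:I} gives
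\begin{equation}
I(m)=\sum_{k\ge1}c_k\,e^{-2km/\xi},\qquad c_k=\frac1{2k(2k-1)}.
\label{eq:Ibin}
\end{equation}

\paragraph*{A short sequence.}
For $L=8$ and four uniform steps, Eq.~\eqref{eq:Bexact} reads, for any stationary chain,
\begin{align}
B={}&\tfrac74I(1)-\tfrac9{16}I(2)+\tfrac5{128}I(4)+\tfrac{15}{512}I(5)\nonumber\\
&+\tfrac{75}{4096}I(6)+\tfrac{35}{4096}I(7).
\end{align}
With Eq.~\eqref{eq:Ibin} and $\xi=2,5,20$ we obtain $0.3068$, $0.5501$ and $0.7634$. These agree with the values in Table~I of Ref.~\cite{Baule2026}, which were found by enumerating all histories.

\paragraph*{Long sequences.}
Put $\epsilon_k=e^{2k/\xi}-1$. For each $k$ the sum over lags in Eq.~\eqref{eq:Psi} is geometric, so
\begin{equation}
\Psi(p)=\sum_{k\ge1}\frac{c_k\,p^2}{p+\epsilon_k},\qquad
G(p)=\sum_{k\ge1}\frac{c_k\,\epsilon_k^2}{(p+\epsilon_k)^3}.
\label{eq:Gbin}
\end{equation}
The metric is positive and decreasing, so the geodesic takes its smallest steps first. Since $\sum_kc_k=\ln2$, dominated convergence gives, for every $p\in(0,1]$,
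\begin{equation}
\int_0^pG=\frac12\sum_{k\ge1}c_k\Big[1-\frac{\epsilon_k^2}{(p+\epsilon_k)^2}\Big]\xrightarrow{\ \xi\to\infty\ }\frac{\ln2}2 .
\end{equation}
Thus $U$ saturates for long correlations, while all the weight of the metric moves to the start of generation.

The Taylor remainders of $\Psi$ are also explicit. For any fixed schedule,
\begin{equation}
\lim_{L\to\infty}\frac BL=\sum_{n=0}^{N-1}\sum_{k\ge1}\frac{c_k\,\epsilon_k^2\,\Delta p_n^2}{(p_n+\epsilon_k)^2(p_{n+1}+\epsilon_k)}.
\label{eq:Bbin}
\end{equation}
Let $\kappa=\max_n(p_{n+1}+\epsilon_1)/(p_n+\epsilon_1)$. Comparing term by term with Eq.~\eqref{eq:Gbin}, the ratio of Eq.~\eqref{eq:Bbin} to the small-step value $\sum_n\Delta p_n^2G(p_n)$ lies between $1/\kappa$ and $1$. Likewise, $G$ varies by at most a factor $\kappa^3$ within a step.

Because $\epsilon_1\ge2/\xi$, the uniform schedule has $\kappa\le1+\xi/(2N)$. For the cosine schedule $p(\tau)=2\sin^2(\pi\tau/4)$, the slope of $\sqrt{p(\tau)+\epsilon_1}$ is at most $\pi/\sqrt8$, so that $\kappa\le[1+\pi\sqrt\xi/(4N)]^2$. The respective conditions $N\gg\xi$ and $N\gg\sqrt\xi$ proposed in Ref.~\cite{Baule2026} are therefore sufficient for the small-step formula in the infinite binary chain.

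\section{Conclusion}

With an ideal denoiser and independently selected sites, the path error for a stationary Markov chain is determined by the polynomial~\eqref{eq:Phi}. Its Taylor remainders give the exact error. For irreducible aperiodic chains, its limiting curvature gives the metric and its limiting end slopes give the error of the uniform schedule. Labelled gaps are needed only for the output statistics, where the solution takes the form of the finite recursion~\eqref{eq:master}, as in Ref.~\cite{Baule2026}. We have not addressed the numerical findings of that paper, such as the improvement in perplexity along the geodesic.

Equation~\eqref{eq:taylor} does not require Markov data, and Eq.~\eqref{eq:CL} extends to chains that are neither stationary nor homogeneous. For such a chain the exact error follows on replacing $(L-m)I(m)$ in Eq.~\eqref{eq:Phi} by the sum of the mutual informations of all pairs at distance $m$.

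\appendix

\section{Relation to the gap sums}\label{app:gaps}

\paragraph*{The path error.}
Let $I^g_{kk'}$ be the mutual information between positions $k$ and $k'$ of a gap of type $g$, under the data law conditioned on the boundary symbols. Conditioned on $\vec X_{S_n}$, the data law is still a product of nearest-neighbour factors. It is thus an inhomogeneous Markov chain in which different gaps are independent. The $n$th term of Eq.~\eqref{eq:B} is the mean total correlation of $U_n$ under this law. As in Eq.~\eqref{eq:CL}, that is a sum of mutual informations over consecutive members of $U_n$, and only pairs in a common gap contribute. Masked positions $k<k'$ of a gap form such a pair with probability $q_n^2(1-q_n)^{k'-k-1}$. Hence Eq.~\eqref{eq:Bexact} equals
\begin{equation}
\sum_{n}\sum_{g=(a,\ell,c)}\mathcal N^P_n(g)\sum_{1\le k<k'\le\ell}q_n^2(1-q_n)^{k'-k-1}I^g_{kk'}.
\end{equation}
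This is Eq.~(22) of Ref.~\cite{Baule2026}, and the argument in this paragraph is essentially the one given there.

\paragraph*{The metric.}
Let $i<j$ be sites that divide the interval between two consecutive points of $S$ into lengths $l,d,r$. By Eq.~\eqref{eq:C}, the conditional mutual information of $X_i$ and $X_j$ given $\vec X_S$ is
\begin{equation}
C(S\cup\{i,j\})-C(S\cup\{i\})-C(S\cup\{j\})+C(S).
\end{equation}
It is also the average of $I^g_{l,l+d}$ over the boundary tokens. By Eq.~\eqref{eq:CL} it equals
\begin{equation}
\bar I(l,d,r)=I(d)-I(l+d)-I(d+r)+I(l+d+r),
\end{equation}
which is therefore non-negative. For $0<p\le1$ and $s=1-p$, Eq.~\eqref{eq:G} can be written
\begin{equation}
G(p)=\sum_{l,d,r\ge1}p^2s^{l+d+r-3}\,\bar I(l,d,r),
\label{eq:triple}
\end{equation}
which is Eq.~(30) of Ref.~\cite{Baule2026}. Indeed, the series converges absolutely. Using $\sum_{l\ge1}ps^{l-1}=1$, its coefficient of $I(m)$ is
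\begin{equation}
s^{m-1}-2(m-1)ps^{m-2}+\binom{m-1}2p^2s^{m-3},
\end{equation}
where terms with a vanishing integer prefactor are omitted. This is $\omega_m''(p)/2$. At $p=0$, Eq.~\eqref{eq:G} gives $G(0)=\sum_mI(m)$.

\paragraph*{Positivity.}
Suppose that $T$ has positive entries and that its rows are not all equal. Then $G(0)\ge I(1)>0$. For $p>0$, Eq.~\eqref{eq:triple} gives $G(p)\ge p^2\bar I(1,1,1)$. If $\bar I(1,1,1)$ vanished, then for fixed $a,c$ the weight $T_{av}T_{vu}T_{uc}$ would be a function of $v$ times a function of $u$. The stochastic matrix $T$ would have rank one and hence equal rows, contrary to the assumption. Thus $G>0$ on $[0,1]$.

\end{document}
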